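\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathrm{Gap_{Ave}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

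\title{Near-Optimal Rates for Nonstationary Low-Rank MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonstationary low-rank Markov decision process (MDP), the unknown representation, the state embedding and the rewards all change during learning. Cheng, Yang and Liang (2023) introduced this model and bounded the average dynamic suboptimality gap at the rate $K^{-1/6}$, where $K$ is the number of rounds. We propose an algorithm called ROAM and a parameter-free version called Ada-ROAM. With one episode per round, and with probability $1-\delta$, they achieve the gap
\[
\tilde O\Big(H\sqrt{dA\iota/K}+(HdA\iota\,\Delta^P/K)^{1/3}+H\Delta^\pi/K\Big),\qquad \iota=\ln(2N/\delta).
\]
Here $H$ is the horizon, $d$ the rank, $A$ the number of actions, $N$ the size of the model class, and $\Delta^P,\Delta^\pi$ the variations of the transition kernels and of the optimal policies. The bound needs neither reachability nor bounded density, and it does not involve the variation of the representation. Lower bounds show that the first two terms are tight in $K,\Delta^P,H,d,A$ and $\ln N$ up to logarithmic factors, and that the third is tight when $d\ge H$. The results are statistical: the algorithms are not computationally efficient.
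\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) often has to learn a representation of its observations while the environment is changing. Low-rank MDPs \citep{flambe} are a standard model of the first difficulty, and variation budgets \citep{besbes,cheung} are a standard measure of the second.

\citet{cyl} combined the two. In their setting the kernels drift, the rewards are arbitrary and revealed after each round, and the agent is compared with the optimal policy of every round. Their algorithms PORTAL and Ada-PORTAL use $H$ episodes per round and achieve an average gap of
\begin{equation}\label{eq:portal}
\tilde O\Big(H^{\frac{11}{6}}d^{\frac56}A^{\frac12}(A+d^2)^{\frac12}\Big(\frac{1+\Delta^{\sqrt P}+\Delta^\phi}{K}\Big)^{\frac16}+H\Big(\frac{1+\Delta^P+\Delta^\pi}{K}\Big)^{\frac13}\Big),
\end{equation}
where we suppress the dependence on $\iota$. The budget $\Delta^{\sqrt P}\ge\Delta^P$ adds up the square roots of the changes of the kernels, and $\Delta^\phi$ adds up the changes of the representation. Their analysis requires transition densities that are bounded above and away from zero. We know of no later improvement of \eqref{eq:portal}.

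Three obstacles stand between \eqref{eq:portal} and the optimal rate. (a) In the analysis of maximum likelihood, a drift of $\tau$ in total variation becomes an error of $\sqrt\tau$, which a change of measure then multiplies by powers of $d$ and $A$. (b) How long data remain useful depends on the step and on the local variance of the value function, so the analysis of a single sliding window loses factors of $H$. (c) Restarting the policy periodically makes no use of the fact that the comparator is optimal in every round.

Our \textbf{main contribution} is an algorithm that overcomes these obstacles, together with lower bounds.

\begin{itemize}
\item We propose ROAM, which measures how far into the past each candidate kernel survives a family of robust tests, and charges a penalty when that time is short. Given an upper bound on $\Delta^P$, it attains the bound in the abstract (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}). It explores with its target policy, so the result also bounds the usual dynamic regret.
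\item We propose Ada-ROAM, which attains the same gap without knowing any budget (Theorem~\ref{thm:ada}). Relative to \eqref{eq:portal}, the exponent of the transition term improves from $1/6$ to $1/3$ and that of the policy term from $1/3$ to $1$. The budgets $\Delta^{\sqrt P},\Delta^\phi$ and both density assumptions are removed.
\item We prove a lower bound for each of the three terms (Theorem~\ref{thm:lower}). In particular, the cost of drifting transitions is $(HdA\Delta^P\ln N/K)^{1/3}$ up to logarithmic factors.
\end{itemize}

\section{Related Works}

\textbf{Nonstationary RL: Drifting Transitions.} Dynamic regret of order $K^{2/3}\Delta^{1/3}$ is known for tabular MDPs \citep{mao} and, by the reduction of \citet{weiluo}, for linear MDPs. In those results the features are known, and $\Delta$ includes the variation of the rewards, which in our setting may be linear in $K$. The upper and lower bounds of \citet{mao} differ by $H^{1/3}$. \citet{feng} treat general value function classes with known local budgets. Their bound also contains the reward variation, and for a drift of $\zeta$ per round it gives average regret of order $\zeta^{1/4}$.

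\textbf{Nonstationary RL: Adversarial Rewards.} For fixed transitions, dynamic regret has been studied in tabular MDPs \citep{fei} and linear mixture MDPs \citep{li}. For low-rank MDPs with fixed transitions and a fixed comparator, \citet{zhao} and \citet{liu24} obtain regret $K^{5/6}$ and $K^{2/3}$ with oracle-efficient algorithms. \citet{liu25} give a general framework that yields $\sqrt K$ regret in low-rank MDPs with linear rewards. They run a separate policy learner for each candidate model, and we use the same device.

\textbf{Stationary RL under Low-rank MDPs.} Following \citet{flambe}, \citet{uehara} and \citet{mops}, \citet{huangcheng} determined the sample complexity for a fixed known reward, using an oracle-efficient algorithm. After rescaling the rewards, their rate is our first term. Thus that term and its tightness are already known in the stationary case. Our change of measure builds on coverability \citep{xie}, which holds in low-rank MDPs by a barycentric spanner argument \citep{huang23}.

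\textbf{Other Tools.} Testing between total variation balls goes back to \citet{huber}. \citet{amortila} showed that ignoring small disagreements between hypotheses stops a change of measure from amplifying uniform misspecification, and our tests follow this idea. We also use the switching prior and uniform mixing of \citet{herbster}, the soft Bellman form of mirror descent \citep{neu}, and the total variance argument \citep{azar}.

\section{Formulation}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\nu f=\int f\,d\nu$ for a signed measure $\nu$. The distance $\norm{\cdot}_{TV}$ is half the $L_1$ distance. For a transition kernel $p$ and $x=(s,a)$, we put $p_x=p(\cdot|x)$ and $(pf)(x)=p_xf$. For two kernels, $\norm{p-q}=\sup_x\norm{p_x-q_x}_{TV}$, and for two decision rules, $\norm{\pi_h-\pi'_h}=\sup_s\norm{\pi_h(\cdot|s)-\pi_h'(\cdot|s)}_{TV}$. In our results $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides polylogarithmic factors in $A,H,K$. We take $A,K\ge2$.

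\subsection{Episodic MDPs and Low-rank Structure}

An episodic MDP has a measurable state space $\Sc$, a set $\Ac$ of $A$ actions, a horizon $H$, a fixed initial state $s_1$, kernels $P=(P_h)_{h\in[H]}$ and rewards $r=(r_h)_{h\in[H]}$. Rewards are nonnegative, and $\sum_hr_h(s_h,a_h)\le1$ for every sequence of states and actions. For a Markov policy $\pi$, we write $\Eb_{P,\pi}$ for the expectation over its trajectory and $V^\pi_{h,P,r},Q^\pi_{h,P,r}\in[0,1]$ for its value functions. A star in place of $\pi$ denotes optimal values, and $V^\pi_{P,r}=V^\pi_{1,P,r}(s_1)$. Kernels have jointly measurable densities with respect to a fixed $\sigma$-finite measure.

\begin{definition}[Low-rank kernel]
A kernel $p$ has rank at most $d$ if $p(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ for some $\phi:\Sc\times\Ac\to\Rb^d$ and $\mu:\Sc\to\Rb^d$.
\end{definition}

Our upper bounds need no norm conditions on $\phi$ or $\mu$.

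\subsection{Nonstationary Kernels and Adversarial Rewards}

The interaction lasts $K$ rounds. Before round $k$, the environment chooses kernels $P^k$ and rewards $r^k$, possibly depending on all earlier rounds. Without seeing them, the agent chooses a target policy $\pi^k$ and an exploration policy. It runs the exploration policy for one episode under $P^k$ and observes the transitions $(x_h^k,s^k_{h+1})_{h\in[H]}$, where $x_h^k=(s_h^k,a_h^k)$. The function $r^k$ is then revealed. This is the protocol of \citet{cyl}, restricted to one episode per round. We abbreviate $V_k^\pi=V^\pi_{P^k,r^k}$ and $V_k^\star=V^\star_{P^k,r^k}$.

\subsection{Learning Goal and Evaluation Metric}

\begin{definition}[Average dynamic suboptimality gap; \citealp{cyl}]
$\Gap(K)=\frac1K\sum_{k=1}^K(V_k^\star-V_k^{\pi^k})$.
\end{definition}

If the agent always explores with $\pi^k$, then $K\,\Gap(K)$ is its dynamic regret.

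\section{Model Aggregation Algorithm and Theoretical Guarantee}

\subsection{Base Algorithm: ROAM}

ROAM (Algorithm~\ref{alg:roam}) receives a class $\Pc$ of $N$ kernels, an accuracy $\eps\in(0,\frac1{160}]$, a stepsize $\theta\in(0,\frac12]$, a confidence level $\delta\in(0,1)$ and a number $\rho\in(0,1]$. The last is the probability that it controls the exploration episode, so $\rho=1$ when it runs alone. Set
\begin{gather*}
\Vc=\{2^j/H:\ j=0,\dots,\lceil\log_2(3H)\rceil\},\qquad J=|\Vc|,\qquad \ell=1+\ln K,\\
\beta=\ln\frac{4HJN^2K}{\delta},\qquad \lambda=\frac{80HdAJ\ell\beta}{\rho\eps},\qquad C=\frac{dAJ^2\ell^2\beta}{\rho}.
\end{gather*}
The elements of $\Vc$ are called scales. They satisfy $3\le\max\Vc<6$ and $\sum_{v\in\Vc}v<12$.

\textbf{Summary of Design Ideas:} (a) Each kernel is tested at all tolerances $\eps v$, $v\in\Vc$. (b) There is no fixed window. A kernel that survives the tests only on a short recent window may still be used, at a penalty. (c) Policies are updated on the optimality gaps of a model, which permits a constant stepsize.

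\textbf{Step 1. Robust Tests and Ages:} For kernels $p,q$ and a tolerance $\tau>0$, define
\begin{equation}\label{eq:D}
D^{p,q}_\tau(x)=\max_{0\le b\le1}\ \max_{f:\Sc\to[-b,b]}\Big\{(q_x-p_x)f-(p_x+q_x)f^2-6\tau b\Big\}.
\end{equation}
For fixed $b$, the inner maximum is attained by clipping the function $\frac{q_x-p_x}{2(p_x+q_x)}$ to $[-b,b]$, with $0/0=0$. Its value is continuous in $b$. Let $b_x$ be the smallest maximizing $b$ and $f_x$ the corresponding function; these choices are measurable. Also $0\le D_\tau^{p,q}(x)\le\int\frac{(q_x-p_x)^2}{4(p_x+q_x)}\le\frac12$. The evidence against $p$ in a transition $(x,s')$ is
\[
Z_\tau^{p,q}(x,s')=f_x(s')-p_xf_x-p_xf_x^2-3\tau b_x .
\]
A window $[t,k-1]$ \emph{refutes} $p$ at step $h$ and scale $v$ if $\sum_{i=t}^{k-1}Z^{p,q}_{\eps v}(x_h^i,s_{h+1}^i)\ge\beta$ for some $q\in\Pc$. The \emph{age} $n^k_{h,v}(p)$ is the largest $n\in[k]$ such that no window $[t,k-1]$ with $k-n+1\le t\le k-1$ refutes $p$. The penalty of a model $M\in\Pc^H$ is
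\[
\pen_k(M)=\lambda\sum_{h\in[H]}\sum_{v\in\Vc}\frac{v}{n^k_{h,v}(M_h)} .
\]

\textbf{Step 2. Policy Update within a Model Sequence:} An \emph{expert} is a sequence $\xi=(M^{\xi,1},\dots,M^{\xi,K})$ of models in $\Pc^H$. Each expert has its own policies $\pi^{\xi,k}$, and $\pi^{\xi,1}$ is uniform. After round $k$, write $M=M^{\xi,k}$ and $\pi=\pi^{\xi,k}$, and let $g_h(s,a)=V^\star_{h,M,r^k}(s)-Q^\star_{h,M,r^k}(s,a)$. Starting from $U_{H+1}=0$, compute
\begin{equation}\label{eq:update}
\begin{aligned}
U_h(s)&=-\frac1\theta\ln\sum_a\pi_h(a|s)\,e^{-\theta(g_h+M_hU_{h+1})(s,a)},\\
\pi_h^{\xi,k+1}(a|s)&=\Big(1-\frac1K\Big)\pi_h(a|s)\,e^{\theta U_h(s)-\theta(g_h+M_hU_{h+1})(s,a)}+\frac1{AK}.
\end{aligned}
\end{equation}

\textbf{Step 3. Aggregation:} The prior $w_1$ on experts is generated independently for each step $h$. The first kernel is uniform on $\Pc$. In each later round it is redrawn uniformly with probability $1/K$, and kept otherwise. The score of an expert is its penalized prediction of its own value:
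\begin{equation}\label{eq:score}
y_k(\xi)=\Big(V^{\pi^{\xi,k}}_{M^{\xi,k},r^k}-\pen_k(M^{\xi,k})\Big)_+\in[0,1].
\end{equation}
Exponential weights favor optimistic experts until the tests refute them.

\begin{algorithm}[ht]
\caption{\textbf{ROAM} (\textbf{R}obust \textbf{O}ptimistic \textbf{A}ggregation of \textbf{M}odels)}\label{alg:roam}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\Pc$, $\eps$, $\theta$, $\delta$, $\rho$.
\FOR{$k=1,\dots,K$}
\STATE Draw $\xi_k\sim w_k$ and output the target policy $\pi^k=\pi^{\xi_k,k}$.
\STATE Observe one episode, generated by $\pi^k$ with probability at least $\rho$ and by any policy otherwise.
\STATE Receive $r^k$, compute \eqref{eq:score}, and set $w_{k+1}(\xi)\propto w_k(\xi)e^{\eps y_k(\xi)}$.
\STATE Update the policy of every expert by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The probability in line 4 is conditional on the past, on $(P^k,r^k)$ and on $\xi_k$.

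\subsection{Technical Assumptions}

\begin{assumption}[Realizability]\label{ass:real}
For all $k$ and $h$, the kernel $P_h^k$ has rank at most $d$ and belongs to $\Pc$.
\end{assumption}

Given classes $\Phi$ and $\Psi$ for the two factors, as in \citet{cyl}, take $\Pc$ to consist of the products $\langle\phi,\mu\rangle$ that are kernels. Then $N\le|\Phi||\Psi|$.

\textbf{Variation Budgets:} For a policy sequence $u=(u^1,\dots,u^K)$, define
\[
\Delta_h^k=\norm{P_h^{k+1}-P_h^k},\qquad \Delta^P=\sum_{k<K}\sum_{h}\Delta_h^k,\qquad \Delta^u=\sum_{k<K}\sum_h\norm{u_h^{k+1}-u_h^k}.
\]
Let $\Delta^\pi$ be the infimum of $\Delta^u$ over sequences in which each $u^k$ is optimal in round $k$. Our upper bounds therefore hold for every way of breaking ties.

\subsection{Theoretical Guarantee}

The analysis has three main ingredients.
\begin{enumerate}
\item \emph{Tolerance proportional to variance.} At each state-action pair we use the test whose scale matches the local variance. The tolerances then add up to $O(\eps)$ along a trajectory, with no factor of $H$, $d$ or $A$ (Lemma~\ref{lem:error}).
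\item \emph{Coverage under changing representations.} The difference of two consecutive kernels has rank at most $2d$. Hence one measure of mass $O(dA)$ dominates all occupancies in an interval of small variation, however the representation moves (Lemma~\ref{lem:cover}). A covering argument handles windows chosen from the data (Lemma~\ref{lem:windows}).
\item \emph{Tracking nearly optimal comparators.} The update \eqref{eq:update} has a regret bound in which the stepsize multiplies only the comparator's suboptimality (Lemma~\ref{lem:policy}).
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, ROAM satisfies, for all policy sequences $u$ simultaneously,
\[
\sum_{k=1}^K\big(V_k^{u^k}-V_k^{\pi^k}\big)\le O\bigg(\underbrace{\eps K+\frac{H^2C}{\eps}+\frac{HC\Delta^P}{\eps^2}}_{(I)}+\underbrace{\theta\sum_{k=1}^K\big(V_k^\star-V_k^{u^k}\big)+\frac{H\ln(AK)}{\theta}\big(1+\Delta^P+\Delta^u\big)}_{(II)}\bigg).
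\]
\end{theorem}

Part $(I)$ is the cost of learning the transitions. Its terms pay for the tolerances, for learning the first model, and for relearning after drift. Part $(II)$ is the cost of tracking the comparator. Its first term vanishes for optimal comparators, so $\theta$ needs no tuning in that case.

\begin{corollary}\label{cor:main}
Suppose in addition that a bound $B\ge\Delta^P$ is known. Run ROAM with $\rho=1$, $\theta=\frac12$ and $\eps=\min\{\frac1{160},\max\{H\sqrt{C/K},(HCB/K)^{1/3}\}\}$. With probability at least $1-\delta$, and with $\iota=\ln(2N/\delta)$,
\[
\Gap(K)\le\tilde O\bigg(H\sqrt{\frac{dA\iota}{K}}+\Big(\frac{HdA\iota B}{K}\Big)^{1/3}+\frac{H\Delta^\pi}{K}\bigg).
\]
\end{corollary}

The proofs are in Appendices~\ref{app:main} and~\ref{app:tuning}.

\section{Parameter-free Algorithm: Ada-ROAM}

Only $\eps$ depends on a budget. Ada-ROAM (Algorithm~\ref{alg:ada}) runs $L=\lceil\log_2K\rceil$ copies of ROAM on a grid of accuracies. The copies share a single exploration episode per round, and the return of that episode is used to compare them.

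\begin{algorithm}[ht]
\caption{\textbf{Ada-ROAM}}\label{alg:ada}
\begin{algorithmic}[1]
\STATE For $j\in[L]$, start a copy of ROAM with $\eps_j=2^{1-j}/160$, $\theta=\frac12$, $\rho=1/L$ and confidence $\delta/(2L)$.
\FOR{$k=1,\dots,K$}
\STATE Receive a policy $\pi^{j,k}$ from each copy. Set $\alpha_k(j)\propto\exp\big(\frac1{L\sqrt K}\sum_{i<k}\hat V_i(j)\big)$.
\STATE Draw $\hat\jmath_k\sim\alpha_k$ and output the target policy $\pi^k=\pi^{\hat\jmath_k,k}$.
\STATE Draw $j_k$ uniformly from $[L]$ and explore with $\pi^{j_k,k}$. Give the episode and $r^k$ to all copies.
\STATE Set $\hat V_k(j)=L\,\one\{j=j_k\}\sum_hr_h^k(x_h^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ada}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, Ada-ROAM satisfies
\[
\Gap(K)\le\tilde O\bigg(H\sqrt{\frac{dA\iota}{K}}+\Big(\frac{HdA\iota\,\Delta^P}{K}\Big)^{1/3}+\frac{H\Delta^\pi}{K}\bigg).
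\]
\end{theorem}

\textbf{Comparison with \citet{cyl}:} The gap is at most one, and $\Delta^P\le\Delta^{\sqrt P}$. So, up to logarithmic factors, Theorem~\ref{thm:ada} implies \eqref{eq:portal} in every regime. To see the size of the improvement, suppose that the kernels move by $\zeta$ in each round. The transition term of \eqref{eq:portal} is then of order at least $\zeta^{1/12}$, while ours is of order $\zeta^{1/3}$. In the stationary case, tuned PORTAL gives $\tilde O(H^2d\sqrt{A(A+d^2)/K})$ and we obtain $\tilde O(H\sqrt{dA/K})$, again suppressing $\iota$. PORTAL keeps a computational advantage, since it needs only maximum likelihood and planning oracles, whereas ROAM maintains $N^{HK}$ experts.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Let $d\ge4$, $H\ge2+\log_2d$, $N\ge(HdA)^{c'}$ and $B\ge0$, and put $\bar H=H/\log_2d$. For each item below there are classes with $|\Phi||\Psi|\le N$ such that, for every agent using $n_0$ episodes per round, some fixed realizable sequence $(P^k,r^k)_{k\in[K]}$ has the stated properties.
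\begin{enumerate}
\item[(a)] The reward is constant and known, $\Delta^P\le B$, $H\Delta^\pi/K=O(n_0R^2)$, and $\Eb\,\Gap(K)\ge cR$, where
\[
R=\min\bigg\{1,\ \bar H\sqrt{\frac{dA\ln N}{n_0K}}+\Big(\frac{\bar HdAB\ln N}{n_0K}\Big)^{1/3}\bigg\}.
\]
\item[(b)] The transitions are constant and known, $\Delta^\pi\le B$, and $\Eb\,\Gap(K)\ge c\min\{1,\min\{d,H\}B/K\}$.
\end{enumerate}
\end{theorem}

For $n_0=1$, part (a) matches the first two terms of Theorem~\ref{thm:ada}, on instances where the third term is of lower order. Taking $n_0=H$ shows that the exponent $1/3$ is also optimal for agents that sample as often as PORTAL. Part (b) matches the third term when $d\ge H$. These statements concern the terms one at a time. They do not identify the minimax rate under every joint constraint, such as $\Delta^\pi=0$ with large $\Delta^P$. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

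Under realizability alone, drifting transitions in low-rank MDPs cost $(HdA\Delta^P\ln N/K)^{1/3}$ up to logarithmic factors, and changes of the representation carry no separate cost. We leave open whether an oracle-efficient algorithm can attain this rate, and whether an agent that always executes its target policy can attain it without knowing $\Delta^P$.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $\omega_h^k$ is the law of $(s_h,a_h)$ under $(P^k,\pi^k)$.

\textbf{Organization of the Proof.} Appendix~\ref{app:dec} constructs a reference expert and splits the regret into three terms. Appendices~\ref{app:12} and~\ref{app:3} bound these terms, and Appendix~\ref{app:end} adds the bounds. The supporting lemmas are proved in Appendix~\ref{app:support}, and standard facts are collected in Appendix~\ref{app:aux}.

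\subsection{Suboptimality Gap Decomposition}\label{app:dec}

Put $\Delta_0^k=0$. For each $h\in[H]$ and $v\in\Vc$, split $[K]$ from left to right into maximal intervals $[t,t']$ such that
\begin{equation}\label{eq:segment}
\sum_{i=t}^{t'-1}(\Delta_h^i+\Delta_{h-1}^i)\le\eps v/2 .
\end{equation}
We call them $(h,v)$-segments. For every segment except the last, extending the sum to $i=t'$ makes it exceed $\eps v/2$. Hence the number $S_{h,v}$ of segments satisfies
\begin{equation}\label{eq:count}
\sum_h(S_{h,v}-1)\le\frac{4\Delta^P}{\eps v}.
\end{equation}
If $k$ lies in the $(h,v)$-segment that starts at $t$, define $q^k_{h,v}=P_h^t$ and $\bar n^k_{h,v}=k-t+1$. Put
\[
\Lambda_k=\lambda\sum_{h,v}\frac{v}{\bar n_{h,v}^k},\qquad\Lambda=\sum_k\Lambda_k .
\]
The sum of $1/\bar n^k_{h,v}$ over one segment is at most $\ell$. By \eqref{eq:count},
\begin{equation}\label{eq:Lambda}
\Lambda\le\lambda\ell\sum_v\Big(vH+\frac{4\Delta^P}{\eps}\Big)\le\frac{960H^2C}{\eps}+\frac{320HC\Delta^P}{\eps^2}.
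\end{equation}

The reference expert $\xi^\star$ has models $\bar M_h^k=q^k_{h,1/H}$. From \eqref{eq:segment}, the triangle inequality and \eqref{eq:count}, respectively,
\begin{equation}\label{eq:ref}
\norm{\bar M_h^k-P_h^k}\le\frac{\eps}{2H},\qquad\sum_{k<K}\sum_h\norm{\bar M_h^{k+1}-\bar M_h^k}\le\Delta^P,\qquad\#\{(k,h):\bar M_h^{k+1}\ne\bar M_h^k\}\le\frac{4H\Delta^P}{\eps}.
\end{equation}
The segments and $\xi^\star$ are chosen in hindsight. The probability bounds below do not depend on these choices. We decompose
\begin{equation}\label{eq:dec}
\sum_k\big(V_k^{u^k}-V_k^{\pi^k}\big)=\underbrace{\sum_k\big(V_k^{u^k}-y_k(\xi^\star)\big)}_{T_1}+\underbrace{\sum_k\big(y_k(\xi^\star)-y_k(\xi_k)\big)}_{T_2}+\underbrace{\sum_k\big(y_k(\xi_k)-V_k^{\pi^k}\big)}_{T_3}.
\end{equation}
Let $\Ec$ be the event of Lemma~\ref{lem:test}.

\subsection{First and Second Terms: Tracking Bounds}\label{app:12}

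\begin{lemma}\label{lem:T1}
On $\Ec$, for every $u$,
\[
T_1\le\tfrac32\eps K+\Lambda+2\theta\sum_k\big(V_k^\star-V_k^{u^k}\big)+\frac{6H\ln(AK)}{\theta}(1+\Delta^P+\Delta^u).
\]
\end{lemma}
\begin{proof}
If $i$ and $k$ lie in the same $(h,v)$-segment, then $\norm{P_h^i-\bar M_h^k}\le\eps v/2+\eps/(2H)\le\eps v$. Lemma~\ref{lem:test}(i) gives $n_{h,v}^k(\bar M_h^k)\ge\bar n_{h,v}^k$, so $\pen_k(\bar M^k)\le\Lambda_k$.

Let $\gap_k(\pi)=V^\star_{\bar M^k,r^k}-V^\pi_{\bar M^k,r^k}$. By \eqref{eq:ref} and Lemma~\ref{lem:sim}, $|V^\pi_{\bar M^k,r^k}-V_k^\pi|\le\eps/2$ for every $\pi$. Therefore
\[
V_k^{u^k}-y_k(\xi^\star)\le\frac\eps2+\Lambda_k+\gap_k(\pi^{\xi^\star,k})-\gap_k(u^k),\qquad\gap_k(u^k)\le V_k^\star-V_k^{u^k}+\eps .
\]
Sum over $k$ and apply Lemma~\ref{lem:policy}, using the second bound in \eqref{eq:ref} and $2\theta\le1$.
\end{proof}

\begin{lemma}\label{lem:T2}
With probability at least $1-\delta/2$,
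\[
T_2\le\frac{\eps K}4+\frac{H(1+\ln N)+\ln(2/\delta)}{\eps}+\frac{4H\Delta^P\ln(KN)}{\eps^2}.
\]
\end{lemma}
\begin{proof}
Under the prior, a specified change has probability $1/(KN)$, and no change has probability at least $1-1/K$. Since $(1-1/K)^{K-1}\ge1/e$, the third bound in \eqref{eq:ref} gives
\[
\ln\frac1{w_1(\xi^\star)}\le H(1+\ln N)+\frac{4H\Delta^P}{\eps}\ln(KN).
\]
Lemma~\ref{lem:hedge} bounds $\sum_k(y_k(\xi^\star)-\langle w_k,y_k\rangle)$ by this quantity divided by $\eps$, plus $\eps K/8$.

The function $y_k$ is determined by the earlier rounds and $r^k$. Given these, $\xi_k$ has law $w_k$. By Hoeffding's lemma and Markov's inequality, $\sum_k(\langle w_k,y_k\rangle-y_k(\xi_k))\le\eps K/8+\ln(2/\delta)/\eps$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Third Term: Model Estimation Error Bound}\label{app:3}

\begin{lemma}\label{lem:T3}
On $\Ec$, $T_3\le145\eps K+\Lambda$.
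\end{lemma}
\begin{proof}
Let $M^k=M^{\xi_k,k}$, and let $D_{h,v}^k$ be the function \eqref{eq:D} with $p=M_h^k$, $q=q_{h,v}^k$ and $\tau=\eps v$. By Lemma~\ref{lem:error},
\begin{equation}\label{eq:err}
V^{\pi^k}_{M^k,r^k}-V_k^{\pi^k}\le144\eps+\sum_{h,v}\omega_h^k\sqrt{32vD_{h,v}^k}.
\end{equation}

Fix an $(h,v)$-segment $I$. By Lemma~\ref{lem:cover} and \eqref{eq:segment}, there is a measure $\nu$ of mass at most $dA(1+12\eps)\le2dA$ with $\omega_h^i\le\nu$ for all $i\in I$. Let $z_i=d\omega_h^i/d\nu\in[0,1]$. For $k\in I$, define
\[
n_k=\min\{n_{h,v}^k(M_h^k),\bar n_{h,v}^k\},\qquad\Sigma_k=\sum_{i=k-n_k+1}^kz_i,\qquad\Gamma_{h,v}^k=\int\frac{n_kz_k^2}{\Sigma_k}\,d\nu .
\]
Applying Lemma~\ref{lem:windows} pointwise gives
\begin{equation}\label{eq:Gamma}
\sum_{k\in I}\Gamma_{h,v}^k\le2dA\ell\,|I|.
\end{equation}
The window $[k-n_k+1,k-1]$ is either empty, or lies in $I$ and does not refute $M_h^k$. Lemma~\ref{lem:test}(ii) and $D_{h,v}^k\le\frac12$ give $\int\Sigma_kD_{h,v}^k\,d\nu\le4\beta/\rho+\frac12\le5\beta/\rho$.

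Put $\kappa=\eps/(2HJdA\ell)$, so that $\lambda=40\beta/(\rho\kappa)$. The Cauchy--Schwarz and AM--GM inequalities yield
\[
\omega_h^k\sqrt{32vD_{h,v}^k}\le\sqrt{32v\int\frac{z_k^2}{\Sigma_k}d\nu\int\Sigma_kD_{h,v}^k\,d\nu}\le\sqrt{\frac{160v\beta\,\Gamma_{h,v}^k}{\rho\,n_k}}\le\kappa\Gamma_{h,v}^k+\frac{\lambda v}{n_k}.
\]
Insert this in \eqref{eq:err} and use $1/n_k\le1/n_{h,v}^k(M_h^k)+1/\bar n_{h,v}^k$ to get
\[
V^{\pi^k}_{M^k,r^k}-\pen_k(M^k)\le V_k^{\pi^k}+144\eps+\kappa\sum_{h,v}\Gamma_{h,v}^k+\Lambda_k .
\]
The right side is nonnegative, so it also bounds $y_k(\xi_k)$. Finally, \eqref{eq:Gamma} gives $\kappa\sum_{k,h,v}\Gamma_{h,v}^k\le\eps K$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{app:end}

Lemmas~\ref{lem:T1}, \ref{lem:T2} and~\ref{lem:T3} hold together with probability at least $1-\delta$. Add them in \eqref{eq:dec} and use \eqref{eq:Lambda}. The theorem follows because $1+\ln N$, $\ln(2/\delta)$ and $\ln(KN)$ are each at most $\beta\le C$. \qed

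\subsection{Supporting Lemmas}\label{app:support}

\begin{lemma}[Nonstationary testing guarantee]\label{lem:test}
On an event $\Ec$ of probability at least $1-\delta/2$, the following hold for all $h$, $v$, $p,q\in\Pc$ and $t<k$.
\begin{enumerate}
\item[(i)] If $\norm{P_h^i-p}\le\eps v$ for all $i\in[t,k-1]$, then $[t,k-1]$ does not refute $p$ at step $h$ and scale $v$.
\item[(ii)] If $\norm{P_h^i-q}\le\eps v$ for all $i\in[t,k-1]$, and $[t,k-1]$ does not refute $p$ at step $h$ and scale $v$, then $\sum_{i=t}^{k-1}\omega_h^iD_{\eps v}^{p,q}\le4\beta/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $h,v,p,q$, and write $\tau=\eps v$, $D=D_\tau^{p,q}$, $Z=Z_\tau^{p,q}$. At a given $x$, let $f=f_x$ and $b=b_x$. Since $|f|\le b\le1$, we have $e^{\pm f}\le1\pm f+f^2$, and each function $\pm f+f^2$ has oscillation at most $3b$. For any kernel $P$, it follows that
\begin{align*}
\norm{P-p}\le\tau&\ \Longrightarrow\ P_xe^{f}\le e^{p_xf+p_xf^2+3\tau b}\ \Longrightarrow\ P_xe^{Z(x,\cdot)}\le1,\\
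\norm{P-q}\le\tau&\ \Longrightarrow\ P_xe^{-f}\le e^{-q_xf+q_xf^2+3\tau b}\ \Longrightarrow\ P_xe^{-Z(x,\cdot)}\le e^{-D(x)}\le1-\tfrac12D(x).
\end{align*}
Let $Z^i=Z(x_h^i,s_{h+1}^i)$. Given the past, $(P^i,r^i)$ and $\xi_i$, the law of $x_h^i$ dominates $\rho\,\omega_h^i$. Thus, for each $t$, both
\[
\exp\Big(\sum_{i=t}^{k-1}\one\{\norm{P_h^i-p}\le\tau\}Z^i\Big)\quad\text{and}\quad\exp\Big(\sum_{i=t}^{k-1}\one\{\norm{P_h^i-q}\le\tau\}\big(\tfrac\rho2\,\omega_h^iD-Z^i\big)\Big)
\]
are nonnegative supermartingales in $k\ge t$ that start at one. There are at most $2HJN^2K$ such processes. By Ville's inequality, all of them stay below $e^\beta$ with probability at least $1-\delta/2$. The first family gives (i). Under the hypotheses of (ii), the second gives $\frac\rho2\sum_i\omega_h^iD<\beta+\sum_iZ^i<2\beta$.
\end{proof}

\begin{lemma}[Difference of value functions]\label{lem:error}
Let $P,M$ be models, $\pi$ a policy, $r$ a reward and $\eps\le\frac1{160}$. Let $q_{h,v}$ be kernels with $\norm{P_h-q_{h,v}}\le\eps v$, and put $D_{h,v}=D_{\eps v}^{M_h,q_{h,v}}$. Then
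\[
V_{M,r}^\pi-V_{P,r}^\pi\le144\eps+\sum_{h,v}\Eb_{P,\pi}\sqrt{32vD_{h,v}(s_h,a_h)} .
\]
\end{lemma}
\begin{proof}
Write $V_h=V_{h,M,r}^\pi$, $Q_h=Q^\pi_{h,M,r}$ and $\Eb=\Eb_{P,\pi}$. For given $h$ and $x$, let $\psi=V_{h+1}-(P_hV_{h+1})(x)$, so that $|\psi|\le1$. Define
\[
\sigma_h^2(x)=P_{h,x}\psi^2,\qquad e_h(x)=\int|M_{h,x}-P_{h,x}|\,|\psi|,\qquad\bar e=\sum_h\Eb\,e_h(s_h,a_h).
\]
Since $|(M_h-P_h)V_{h+1}|\le e_h$, Lemma~\ref{lem:sim} gives $V_{M,r}^\pi-V_{P,r}^\pi\le\bar e$.

\emph{Step 1: total variance.} We shift the index using $V_{H+1}=0$, and then use Jensen's inequality and $Q_h=r_h+M_hV_{h+1}$:
\begin{align}
\sum_h\Eb\,\sigma_h^2&=\sum_h\Eb\big[V_{h+1}(s_{h+1})^2-(P_hV_{h+1})^2\big]\le\sum_h\Eb\big[V_h(s_h)^2-(P_hV_{h+1})^2\big]\nonumber\\
&\le\sum_h\Eb\big[Q_h^2-(P_hV_{h+1})^2\big]\le2\sum_h\Eb[r_h+e_h]\le2+2\bar e.\label{eq:var}
\end{align}

\emph{Step 2: choice of scale.} Fix $h$ and $x$, and drop them from the notation. As $2\sigma^2+e\le3$, there is a smallest $v\in\Vc$ with $v\ge2\sigma^2+e$. It satisfies $v\le1/H+4\sigma^2+2e$. Put $\tau=\eps v$ and $q=q_{h,v}$.

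For $b\in[0,1]$, use the function $f=b\,|\psi|\operatorname{sign}(P-M)$ in \eqref{eq:D}. We have
\[
(P-M)f=be,\qquad(q-P)f\ge-2b\tau,\qquad M\psi^2\le\sigma^2+e,\qquad q\psi^2\le\sigma^2+\tau .
\]
Consequently
\[
D_{h,v}\ge b(e-8\tau)-b^2(2\sigma^2+e+\tau)\ge b(e-8\tau)-2vb^2 .
\]
The choice $b=(e-8\tau)_+/(4v)\le\frac14$ gives $e\le8\eps v+\sqrt{8vD_{h,v}}$. So, for every $h$ and $x$,
\[
e_h(x)\le\frac{8\eps}H+32\eps\sigma_h^2(x)+16\eps e_h(x)+\sum_{v\in\Vc}\sqrt{8vD_{h,v}(x)} .
\]

\emph{Step 3: summation.} Take expectations, sum over $h$ and apply \eqref{eq:var}. This gives $\bar e\le72\eps+80\eps\bar e+\sum_{h,v}\Eb\sqrt{8vD_{h,v}}$. The claim follows because $80\eps\le\frac12$.
\end{proof}

\begin{lemma}[Coverage under drift]\label{lem:cover}
For any $h$ and any interval $[t,t']$, there is a measure $\nu$ on $\Sc\times\Ac$ of mass at most $dA(1+4\sum_{i=t}^{t'-1}\Delta_{h-1}^i)$ such that $\omega_h^k\le\nu$ for all $k\in[t,t']$.
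\end{lemma}
\begin{proof}
For $h=1$, take the counting measure on $\{s_1\}\times\Ac$. Let $h\ge2$.

Consider a family of functions in an $n$-dimensional subspace of $L_1$, each of norm at most $c$. Its closure is compact and so has a barycentric spanner (Lemma~\ref{lem:spanner}). The sum of the absolute values of the spanner has integral at most $nc$, and it dominates the absolute value of each member almost everywhere.

Applied to $\{P^t_{h-1,x}\}_x$, this gives an envelope of integral at most $d$. The family $\{P^{i+1}_{h-1,x}-P^i_{h-1,x}\}_x$ has dimension at most $2d$ and norms at most $2\Delta_{h-1}^i$, so it has an envelope of integral at most $4d\Delta_{h-1}^i$. The sum of these envelopes dominates $P^k_{h-1,x}$ for all $x$ and all $k\in[t,t']$. It therefore dominates the law of $s_h$, which is a mixture of these distributions. Take its product with the counting measure on $\Ac$.
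\end{proof}

The next lemma adapts the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}[Arbitrary windows]\label{lem:windows}
Let $I$ be an interval of integers and $z_i\in[0,1]$ for $i\in I$. For each $k\in I$, let $I_k\subseteq I$ be an interval with right endpoint $k$. Then, with $0/0=0$,
\[
\sum_{k\in I}\frac{|I_k|\,z_k^2}{\sum_{i\in I_k}z_i}\le|I|(1+\ln|I|).
\]
\end{lemma}
\begin{proof}
Put $c_k=|I_k|z_k/\sum_{i\in I_k}z_i\le|I|$, and fix $y>0$. If $c_k>y$, then $\sum_{i\in I_k}z_i\le|I_k|/y$. Select $I_k$ for the largest such $k$, and repeat among the indices to the left of $I_k$. The selected intervals are disjoint and cover $\{k:c_k>y\}$. Hence $\sum_{k:c_k>y}z_k\le|I|\min\{1,1/y\}$. Integrating over $y\in(0,|I|]$ bounds $\sum_kc_kz_k$ as claimed.
\end{proof}

\begin{lemma}[Policy tracking]\label{lem:policy}
Let $\xi=(M^1,\dots,M^K)$ be an expert. Put $\Delta^M=\sum_{k<K}\sum_h\norm{M_h^{k+1}-M_h^k}$ and $\gap_k(\pi)=V^\star_{M^k,r^k}-V^\pi_{M^k,r^k}$. For all reward sequences and all $u$,
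\[
\sum_k\big(\gap_k(\pi^{\xi,k})-\gap_k(u^k)\big)\le2\theta\sum_k\gap_k(u^k)+\frac{6H\ln(AK)}{\theta}(1+\Delta^M+\Delta^u).
\]
\end{lemma}
\begin{proof}
Fix $k$, use the notation of \eqref{eq:update}, and let $Y_h=\sum_{h'\ge h}g_{h'}(s_{h'},a_{h'})\ge0$. Telescoping shows that, for every policy $\pi'$,
\[
\Eb_{M,\pi'}[Y_h\mid s_1,a_1,\dots,s_h,a_h]=V_{h,M,r^k}^\star(s_h)-Q^{\pi'}_{h,M,r^k}(s_h,a_h)\le1 .
\]
In particular $\Eb_{M,\pi'}Y_1=\gap_k(\pi')$. Since $Y_1^2\le2\sum_hg_hY_h$, we also have $\Eb_{M,\pi}Y_1^2\le2\gap_k(\pi)$.

Backward induction with Jensen's inequality gives $e^{-\theta U_1(s_1)}\le\Eb_{M,\pi}e^{-\theta Y_1}$. Therefore
\begin{equation}\label{eq:soft}
\theta U_1(s_1)\ge1-\Eb_{M,\pi}e^{-\theta Y_1}\ge\theta\,\Eb_{M,\pi}Y_1-\frac{\theta^2}2\Eb_{M,\pi}Y_1^2\ge\theta(1-\theta)\gap_k(\pi^{\xi,k}).
\end{equation}

Define $F_k(\pi')=\Eb_{M^k,u^k}\sum_h\ln(1/\pi'_h(a_h|s_h))$. By \eqref{eq:update} and $\ln(1-1/K)\ge-2/K$,
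\begin{equation}\label{eq:pot}
\begin{aligned}
F_k(\pi^{\xi,k})-F_k(\pi^{\xi,k+1})&\ge-\frac{2H}K+\theta\,\Eb_{M,u^k}\sum_h\big(U_h-g_h-M_hU_{h+1}\big)\\
&=-\frac{2H}K+\theta U_1(s_1)-\theta\gap_k(u^k).
\end{aligned}
\end{equation}
For each policy of the expert, the random sum defining $F_k$ lies in $[0,H\ln(AK)]$. So Lemma~\ref{lem:sim} gives
\[
F_{k+1}(\pi^{\xi,k+1})-F_k(\pi^{\xi,k+1})\le H\ln(AK)\sum_h\big(\norm{M_h^{k+1}-M_h^k}+\norm{u_h^{k+1}-u_h^k}\big).
\]
Thus the left sides of \eqref{eq:pot} sum over $k$ to at most $H\ln(AK)(1+\Delta^M+\Delta^u)$. With \eqref{eq:soft} and $\ln(AK)\ge1$, we obtain
\[
(1-\theta)\sum_k\gap_k(\pi^{\xi,k})\le\sum_k\gap_k(u^k)+\frac{3H\ln(AK)}\theta(1+\Delta^M+\Delta^u).
\]
Divide by $1-\theta$ and use $1/(1-\theta)\le1+2\theta\le2$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{thm:ada}}\label{app:tuning}

\subsection{Proof of Corollary~\ref{cor:main}}

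Let $B\ge\Delta^P$ and $\eps_\star=\max\{H\sqrt{C/K},(HCB/K)^{1/3}\}$. We show that
\begin{equation}\label{eq:tuned}
\Gap(K)\le O\big(\eps_\star+H\ln(AK)\Delta^\pi/K\big).
\end{equation}
If $\eps_\star>\frac1{160}$, this holds because $\Gap(K)\le1$. Otherwise, consider any $\eps\in[\eps_\star/2,\eps_\star]$, and apply Theorem~\ref{thm:main} with $\theta=\frac12$ to sequences of optimal policies. Part $(I)$ is $O(\eps_\star K)$, and the first term of $(II)$ is zero. Since $\ln(AK)\le A\ell\le C$, we have
\[
H\ln(AK)(1+\Delta^P)/K\le\eps_\star^2+\eps_\star^3\le2\eps_\star .
\]
This proves \eqref{eq:tuned}. The corollary follows from $C=\tilde O(dA\iota)$. \qed

\subsection{Proof of Theorem~\ref{thm:ada}}

Every copy controls the exploration episode with probability $1/L$. So, with probability at least $1-\delta/2$, Theorem~\ref{thm:main} holds for all copies, with a common value $C=\tilde O(dA\iota)$. Define $\eps_\star$ as above with $B=\Delta^P$. We may assume $\eps_\star\le\frac1{160}=\eps_1$. Since $\eps_L\le1/K\le\eps_\star$, some $\eps_j$ lies in $[\eps_\star/2,\eps_\star]$. The policies of that copy satisfy \eqref{eq:tuned}.

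It remains to compare the target policies with each copy. Lemma~\ref{lem:hedge}, applied to $\hat V_k/L$ with stepsize $1/\sqrt K$, gives
\[
\sum_k\big(\hat V_k(j)-\langle\alpha_k,\hat V_k\rangle\big)\le L\sqrt K\big(\ln L+\tfrac18\big)\qquad\text{for all }j.
\]
Condition on the past, on $(P^k,r^k)$ and on the $L$ proposed policies. Then $V_k^{\pi^{j,k}}-V_k^{\pi^k}-\hat V_k(j)+\langle\alpha_k,\hat V_k\rangle$ has mean zero and absolute value at most $2L$. By Azuma's inequality, with probability at least $1-\delta/2$, for all $j$,
\[
\sum_k\big(V_k^{\pi^{j,k}}-V_k^{\pi^k}\big)\le L\sqrt K\big(\ln L+\tfrac18\big)+2L\sqrt{2K\ln(2L/\delta)}=\tilde O(\sqrt{K\iota}).
\]
After division by $K$, this is absorbed by the first term of the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation introduced in this appendix is local to it. Part (a) combines three known ideas. The agent may wait or stop, and gets one informative transition per episode, as in the stationary lower bounds of \citet{huangcheng}. One good hypothesis is hidden in one of many groups, as in \citet{chase}. The parameters are redrawn in blocks, as in \citet{besbes}. We give a full proof because we must control how far the kernels move at each redraw.

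\subsection{The Hard Instances}

Put
\[
b=\lfloor\log_2(d-2)\rfloor,\quad G=2^b,\quad m=\Big\lfloor\frac{H-1}{b+1}\Big\rfloor,\quad A'=A-1,\quad F=\lfloor\sqrt N\rfloor,\quad\alpha=\frac1{mA'}.
\]
Then $G\ge d/4$, $m\ge1$ and $m\ge H/(4(b+1))$. Fix $\gamma\in(0,\frac14]$. The actions are $0,\dots,A'$. A \emph{context} is an array $x\in\{-1,0,1\}^{[F]\times[A']}$ with independent entries, each equal to $1$ with probability $\alpha/2$ and to $-1$ with probability $\alpha/2$.

An episode has $m$ stages of $b+1$ steps. Stage $i$ has a parameter $z_i=(g_i,f_i)\in\{0,1\}^b\times[F]$ and starts at a root state. In its first $b$ steps the agent descends a binary tree, where action $0$ appends the bit $0$ and other actions append $1$. It thereby selects a group $g\in\{0,1\}^b$ and arrives at the state $(g,x)$, with a fresh context $x$. There, action $0$ returns to the root. An action $a\in[A']$ \emph{stops}: it leads to the absorbing state \textsf{win} with probability
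\[
\tfrac12+\gamma\,\one\{g=g_i\}\,x_{f_i,a},
\]
and otherwise to the absorbing state \textsf{lose}. After the last stage the root is absorbing too. States that cannot occur at a given step are sent to \textsf{lose}. The only reward comes at step $H$, and equals $1$ at \textsf{win}, $\frac12$ at the root and $0$ elsewhere.

Each kernel mixes at most $G+2\le d$ fixed distributions. Take $\phi$ to be the mixing weights and $\mu$ the distributions. Then the usual normalizations $\norm{\phi}_2\le1$ and $\norm{\int\mu f}_2\le\sqrt d$ for $0\le f\le1$ also hold. There are $b$ tree kernels, $GF$ stopping kernels and one final kernel, and the last two types share the same $\mu$. So $|\Phi||\Psi|\le(GF+b+1)(b+1)\le2d^2F\le N$ when $c'$ is large.

The trajectory up to the stopping action does not depend on the parameters. Hence
\begin{equation}\label{eq:value}
V^\pi=\frac12+\gamma\sum_{i=1}^mS_i(\pi,z_i),\qquad S_i(\pi,(g,f))=\Eb_\pi\big[\one\{\text{stop at stage $i$ in group $g$}\}\,x_{f,a}\big],
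\end{equation}
where $x$ and $a$ are the context and action at the stop. Note that $|S_i|\le A'\alpha=1/m$. The policy that visits $g_i$ in stage $i$, and stops with $a$ as soon as $x_{f_i,a}=1$, shows that
\begin{equation}\label{eq:opt}
V^\star\ge\tfrac12+\gamma\big(1-(1-\alpha/2)^{mA'}\big)\ge\tfrac12+0.39\gamma .
\end{equation}

\begin{lemma}\label{lem:block}
Let $z_1,\dots,z_m$ be independent and uniform. Suppose that $n\gamma^2\le Q:=2^{-15}m^2GA'\ln F$. If $c'$ is large enough, every policy $\hat\pi$ computed from $n$ adaptively collected episodes satisfies $\Eb[V^\star-V^{\hat\pi}]\ge\gamma/4$.
\end{lemma}
\begin{proof}
Let $\eta=\sqrt{2G}\,F^{-1/4}$ and $n_1=\lfloor40n/m\rfloor+1$. For large $c'$,
\begin{equation}\label{eq:large}
4Q\eta(1+2\sqrt Q)\le\tfrac14,\qquad m\eta\le0.04,\qquad\ln F\ge200 .
\end{equation}
Fix a stage $i$. In each episode, we may draw its context at the start of the episode.

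\emph{Step 1: truncated likelihood ratios.} For $z=(g,f)$, let $L_0(z)=1$. Call $z$ \emph{active} in episode $t$ if $L_{t-1}(z)<\sqrt F$ and fewer than $n_1$ earlier episodes stopped at stage $i$. If $z$ is active and episode $t$ stops at stage $i$ in state $(g,x)$ with action $a$, set
\[
L_t(z)=L_{t-1}(z)(1+2\gamma Y_tx_{f,a}),
\]
where $Y_t=1$ for \textsf{win} and $Y_t=-1$ for \textsf{lose}. Otherwise set $L_t(z)=L_{t-1}(z)$. Always $L_t(z)\le2\sqrt F$.

Besides the real experiment $\Pb$, consider two experiments that differ from it only at stage $i$. Under $\Pb_0$, all stops at this stage are fair coin flips. Under $\tilde\Pb$, they have their real bias while $z_i$ is active, and are fair afterwards. Under $\Pb_0$, the data are independent of $z_i$, and each $L_t(z)$ is a martingale of mean one. On the first $t$ episodes, the density of $\tilde\Pb$ with respect to $\Pb_0$ is $L_t(z_i)$.

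\emph{Step 2: a fresh context.} Let $0\le w(z)\le L_t(z)$ be determined by the first $t$ episodes, and let $x$ be an independent context. Let $X_{f,a}$ stand for either $x_{f,a}$ or $x_{f,a}^2-\alpha$. In both cases these variables are independent and centered, with variance at most $\alpha$. Bounding a maximum by a sum gives
\begin{equation}\label{eq:fresh}
\Eb_0\max_{g,a}\Big(\frac1F\sum_fw(g,f)X_{f,a}\Big)^2\le\frac{A'\alpha}{F^2}\sum_z\Eb_0L_t(z)^2\le\frac{GF\cdot2\sqrt F}{F^2}=\eta^2 .
\end{equation}
Put $\bar L_t(g)=\frac1F\sum_fL_t(g,f)$. In each episode at most one of these martingales moves. By \eqref{eq:fresh}, the second moment of the move is at most $4\gamma^2\eta^2$. Therefore, for $t\le n$,
\begin{equation}\label{eq:group}
\Eb_0\sum_g(\bar L_t(g)-1)^2\le4n\gamma^2\eta^2\le4Q\eta^2 .
\end{equation}
Applying \eqref{eq:fresh} with $w=L_n$ to an additional episode of $\hat\pi$ also gives
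\begin{equation}\label{eq:muted}
\tilde\Eb\,S_i(\hat\pi,z_i)=\Eb_0\frac1{GF}\sum_zL_n(z)S_i(\hat\pi,z)\le\eta .
\end{equation}

\emph{Step 3: truncation is unlikely.} Call an episode informative if $z_i$ is active and the episode stops at stage $i$ in group $g_i$ with $x_{f_i,a}\ne0$. Let $\chi_t$ indicate that episode $t$ is among the first $n_1$ to stop at stage $i$, and let $g^t,x^t,a^t$ describe that stop. Under $\tilde\Pb$, the expected number of informative episodes is at most
\[
\sum_{t=1}^n\Eb_0\Big[\frac{\chi_t}{GF}\sum_fL_{t-1}(g^t,f)(x^t_{f,a^t})^2\Big]\le\frac\alpha G\sum_{t=1}^n\Eb_0[\chi_t\bar L_{t-1}(g^t)]+n\eta\le\frac{\alpha n_1}G+n\eta(1+2\sqrt Q),
\]
by \eqref{eq:fresh} and \eqref{eq:group}. Only informative episodes change $\ln L_t(z_i)$. In each of them the conditional expected increment is the KL divergence between Bernoulli laws with means $\frac12+\gamma$ and $\frac12$, which is at most $4\gamma^2$. With \eqref{eq:large},
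\[
\tilde\Eb\ln L_n(z_i)\le\frac{160Q}{m^2A'G}+4\gamma^2+\frac14\le\frac{\ln F}{200}+\frac12 .
\]
Moreover $\tilde\Eb(-\ln L_n(z_i))_+=\Eb_0[L_n(z_i)(-\ln L_n(z_i))_+]\le1/e$. Markov's inequality for $(\ln L_n(z_i))_+$ now gives
\[
\tilde\Pb\big(L_n(z_i)\ge\sqrt F\big)\le\frac1{100}+\frac2{\ln F}\le\frac1{40}.
\]

\emph{Step 4: return to the real experiment.} Couple $\Pb$ and $\tilde\Pb$ so that they agree while $z_i$ is active. Let $N_i$ be the number of stops at stage $i$. The two outputs differ with probability at most $\Pb(N_i\ge n_1)+\frac1{40}$. By \eqref{eq:muted} and $|S_i|\le1/m$,
\[
\Eb\,S_i(\hat\pi,z_i)\le\eta+\frac2m\Big(\Pb(N_i\ge n_1)+\frac1{40}\Big).
\]
Each episode stops at most once, so $\sum_i\Pb(N_i\ge n_1)\le n/n_1\le m/40$. Hence $\sum_i\Eb\,S_i\le m\eta+0.1\le0.14$. Combine this with \eqref{eq:value} and \eqref{eq:opt}.
\end{proof}

\subsection{Proof of Part (a)}

Set
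\[
\gamma=\min\Big\{\frac14,\ \max\Big\{\sqrt{\frac Q{n_0K}},\Big(\frac{QB}{2mn_0K}\Big)^{1/3}\Big\}\Big\},\qquad W=\Big\lfloor\frac Q{n_0\gamma^2}\Big\rfloor+1 .
\]
Then $\gamma$ and $R$ agree up to absolute constants. Draw new independent parameters every $W$ rounds. Each target policy depends on at most $(W-1)n_0\le Q/\gamma^2$ episodes of its own block, and earlier blocks are independent of the current parameters. Lemma~\ref{lem:block} gives $\Eb\,\Gap(K)\ge\gamma/4$. So some fixed sequence of parameters satisfies the same inequality.

We check the budgets for every sequence of parameters. If $\gamma\le\sqrt{Q/(n_0K)}$, then $W>K$ and nothing changes. Otherwise $\gamma^3\le QB/(2mn_0K)$, and there are at most $K/W\le n_0K\gamma^2/Q$ redraws. A redraw moves each of $m$ kernels by at most $2\gamma$, so $\Delta^P\le2mn_0K\gamma^3/Q\le B$. It adds at most $H$ to $\Delta^\pi$, so $H\Delta^\pi/K\le n_0\gamma^2H^2/Q$. This is $O(n_0R^2)$, because $(H/m)^2\le16(b+1)^2=O(G)$. \qed

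\subsection{Proof of Part (b)}

Now let $G=2^b$ be the largest power of two that is at most $\min\{d,H/2\}$. Then $G\ge\min\{d,H\}/4$ and $b+G\le H$. In the first $b$ steps the agent selects $g\in\{0,1\}^b$ through a binary tree. It then stays in state $g$ whatever it does. These kernels have rank at most $d$, and $|\Phi||\Psi|\le(b+1)^2\le N$.

Divide the rounds into \emph{visits} of $G$ rounds. Successive visits are assigned to the elements of $\{0,1\}^b$ in cyclic Gray code order, so consecutive ones differ in one bit. At the start of each cycle of $G$ visits, draw independent fair bits $a^\star(g,j)$ for all $g$ and $j\in[G]$. In the $j$th round of a visit to $g$, the only nonzero reward is $r_{b+j}(g,a^\star(g,j))=1$. The optimal value is $1$. The relevant bit has not been revealed before, so the agent's expected value is at most $\frac12$.

One policy is optimal throughout a visit to $g$. At step $h\le b$ it plays the $h$th bit of $g$ in every state, and at step $b+j$ it plays $a^\star(g',j)$ in each state $g'$. Elsewhere it plays $0$. This policy moves by $1$ between visits, and by at most $G$ more between cycles. Its variation over $n$ visits is thus at most $2(n-1)$. Run $n=\lfloor B/2\rfloor+1$ visits and keep the last reward from then on. Then $\Delta^\pi\le B$, and the expected total gap is at least $\frac12\min\{K,BG/2\}$. Some fixed choice of the bits attains this bound. \qed

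\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Simulation and coupling]\label{lem:sim}
For models $M,P$, a reward $r$ and a policy $\pi$,
\[
V^\pi_{M,r}-V^\pi_{P,r}=\sum_h\Eb_{P,\pi}\big[(M_h-P_h)V^\pi_{h+1,M,r}(s_h,a_h)\big].
\]
The total variation distance between the trajectory laws of $(M,\pi)$ and $(P,\pi')$ is at most $\sum_h(\norm{M_h-P_h}+\norm{\pi_h-\pi'_h})$.
\end{lemma}
\begin{proof}
For the identity, telescope the Bellman equations. For the inequality, replace one kernel or decision rule at a time.
\end{proof}

\begin{lemma}[Exponential weights; see \citealp{cbl}]\label{lem:hedge}
If $y_k(\xi)\in[0,1]$ and $w_{k+1}(\xi)\propto w_k(\xi)e^{\eta y_k(\xi)}$, then for every $\xi$,
\[
\sum_{k=1}^K\big(y_k(\xi)-\langle w_k,y_k\rangle\big)\le\frac{\ln(1/w_1(\xi))}\eta+\frac{\eta K}8 .
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $w_1(\xi)e^{\eta\sum_ky_k(\xi)}\le\prod_k\langle w_k,e^{\eta y_k}\rangle\le e^{\eta\sum_k\langle w_k,y_k\rangle+\eta^2K/8}$.
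\end{proof}

\begin{lemma}[Barycentric spanner; \citealp{ak}]\label{lem:spanner}
Every nonempty compact subset $X$ of an $n$-dimensional real vector space contains a set of at most $n$ points such that each element of $X$ is a linear combination of them with coefficients in $[-1,1]$.
\end{lemma}

\end{document}
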